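# A SHORT CONVERGENCE PROOF FOR A LINE SEARCH ALGORITHM FOR LOCALLY LIPSCHITZ FUNCTIONS ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Hosseini, Huang and Yousefpour for their nonsmooth line search method. The objective is locally Lipschitz with a bounded initial level set on a complete finite-dimensional Riemannian manifold. The vector transport is isometric and satisfies the locking condition, and the variable metrics are uniformly bounded and uniformly positive definite. Unless the method stops at a zero ε-subgradient, every accumulation point of the outer iterates is Clarke stationary. We also prove that each outer iteration ends, provided that the subgradient search returns and no step is shorter than the sampling radius. The original proof uses both properties, and two examples show that the original subroutines do not guarantee them. Our argument rests on one upper semicontinuous function and the pigeonhole principle.

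*Key words and phrases.* Riemannian manifolds, Lipschitz functions, Line search, Clarke subdifferential.

*AMS Subject Classifications:* 49J52, 65K05, 58C05.

## 1. Introduction

This paper deals with the minimization of a locally Lipschitz function $f$ on a Riemannian manifold $M$. The negative of a subgradient of $f$ need not be a descent direction. A remedy going back to Goldstein [5] is to gather subgradients from a ball of radius $\varepsilon$ and to use the shortest vector in their convex hull. In practice one keeps a finite working set of subgradients. If the resulting direction decreases $f$ sufficiently, one moves along it (a *serious step*). Otherwise one enlarges the working set (a *null step*).

Hosseini, Huang and Yousefpour [8] developed a Riemannian method of this kind with variable metrics. Their main result, [8, Theorem 2.19], assumes a complete manifold, an isometric vector transport with the locking condition, a bounded level set, and uniform eigenvalue bounds on the metrics. It states that either the method stops at a zero ε-subgradient, or all accumulation points of its outer iterates are stationary.

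**Contribution.** We prove this theorem under the same hypotheses, using only basic properties of the Clarke derivative. There are two simplifications.

First, the facts needed about the ε-subdifferential are read off from a single upper semicontinuous function. These are its boundedness, the existence of a new subgradient for a null step, and the passage to the limit $\varepsilon\to0$, which is only asserted in [8]. We need no mean value theorem, no intervals of monotonicity, and no representation of points in a convex hull.

Second, we do not estimate how fast the shortest vector shrinks. A null step adds a vector at a fixed distance from all earlier ones, and this cannot continue in a bounded set. This observation replaces the contraction estimate of [8, Theorem 2.15]. Unlike that estimate, it gives no dimension-free bound on the number of null steps.

The statement of [8, Theorem 2.19] is Theorem 2.3(a) below. That statement says nothing if an outer iteration never ends. The proof in [8] excludes this by taking for granted that the subgradient bisection terminates and that no step is shorter than $\varepsilon$. Theorem 2.3(b) reaches the same conclusion from the same two properties.

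Section 2 contains the algorithm and the complete proof. Section 3, which the proof does not use, shows that each of the two properties can fail for the subroutines of [8].

**Previous Work.** The method of [8] builds on the Euclidean algorithm of Mahdavi-Amiri and Yousefpour [10] and the Riemannian algorithm of Grohs and Hosseini [6]. Multiobjective versions with fixed tolerances appear in [4, 11]. The termination proof in [4, Theorem 3.10] uses the same kind of contraction estimate as [8]. Gebken [3] showed that the bisection in such methods can run forever, and repaired it for weakly lower semismooth functions.

The ideas we combine are classical. The compactness argument for null steps comes from the theory of convex bundle methods; see [7, Chapter IX]. Counting serious steps by their decrease is the argument of [5, 8]. Semicontinuity of ε-subdifferentials is a standard tool in gradient sampling [1, 9]. What we add is their arrangement into a short, complete proof in the setting of [8].

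## 2. Line search on Riemannian manifolds

Throughout, $M$ is a connected, complete, finite-dimensional Riemannian manifold and $f:M\to\mathbb R$ is locally Lipschitz. We fix a *retraction*, that is, a smooth map $R:TM\to M$ whose restrictions $R_x$ to $T_xM$ satisfy $R_x(0_x)=x$ and $DR_x(0_x)=\mathrm{id}$.

We also fix an isometric *vector transport*. This is a family of linear isometries $\mathcal T_\eta:T_xM\to T_{R_x(\eta)}M$, $\eta\in T_xM$, such that $(\eta,u)\mapsto\mathcal T_\eta u$ is continuous and $\mathcal T_{0_x}=\mathrm{id}$. As in [8], we assume the *locking condition*

$$DR_x(\eta)[\eta]=b(\eta)\,\mathcal T_\eta\eta,\qquad b(\eta):=\frac{\|DR_x(\eta)[\eta]\|}{\|\eta\|},\quad b(0_x):=1. \tag{2.1}$$

In the notation of [8], $b(\eta)=\beta_\eta^{-1}$. The function $b$ is continuous on $TM$, because $DR_x(\eta)$ depends continuously on $(x,\eta)$ and is the identity at $\eta=0_x$.

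For a locally Lipschitz function $\phi$ on a Euclidean space, the Clarke derivative is

$$\phi^\circ(z;u)=\limsup_{y\to z,\ r\downarrow0}\frac{\phi(y+ru)-\phi(y)}{r}.$$

On $M$ we set $f^\circ(x;u)=(f\circ R_x)^\circ(0_x;u)$ and

$$\partial f(x)=\{\xi\in T_xM:\ \langle\xi,u\rangle\le f^\circ(x;u)\ \text{for all }u\in T_xM\}.$$

The point $x$ is *stationary* if $0\in\partial f(x)$. We use three standard facts.

- **(C1)** $f^\circ$ is finite and upper semicontinuous on $TM$.
- **(C2)** $\partial f(x)$ is nonempty and $f^\circ(x;u)=\max_{\xi\in\partial f(x)}\langle\xi,u\rangle$.
- **(C3)** $(f\circ\gamma)^\circ(t;1)\le f^\circ(\gamma(t);\gamma'(t))$ for every $C^1$ curve $\gamma$.

In Euclidean space these follow from [2, Propositions 2.1.1 and 2.1.2, Theorem 2.3.10]. The last of these results gives $(\phi\circ\Phi)^\circ(z;u)\le\phi^\circ(\Phi(z);D\Phi(z)u)$ for every $C^1$ map $\Phi$. Applied to a diffeomorphism and its inverse, it shows that $f^\circ$ may be computed in any chart. Hence (C1)–(C3) hold on $M$.

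### 2.1. The ε-subdifferential

**Definition 2.1.** For $\eta\in T_xM$ and $\varepsilon>0$, let

$$G(\eta)=b(\eta)\,\mathcal T_\eta^{-1}\,\partial f(R_x(\eta)),\qquad \partial_\varepsilon f(x)=\operatorname{cl\,conv}\bigcup_{\|\eta\|\le\varepsilon}G(\eta).$$

This agrees with [8, Definition 2.11] for the radii allowed there. Since we index by $\eta$, we do not need $R_x$ to be injective.

For $\eta,u\in T_xM$, define

$$F(\eta,u):=\max_{v\in G(\eta)}\langle v,u\rangle=f^\circ\big(R_x(\eta);\,b(\eta)\mathcal T_\eta u\big). \tag{2.2}$$

The equality holds by (C2), since $\mathcal T_\eta$ is an isometry. By (C1), $F$ is finite and upper semicontinuous jointly in $(x,\eta,u)$, and $F(0_x,u)=f^\circ(x;u)$. An upper bound for $\langle\cdot,u\rangle$ on a set also holds on its closed convex hull. Therefore

$$\langle v,u\rangle\le\max_{\|\eta\|\le\varepsilon}F(\eta,u)\qquad\text{for all }v\in\partial_\varepsilon f(x),\ u\in T_xM, \tag{2.3}$$

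where the maximum is attained by upper semicontinuity.

**Lemma 2.2.**

(a) *Each set $\partial_\varepsilon f(x)$ is bounded.*

(b) *If $y_i\to y$, $\varepsilon_i\to0$, $g_i\in\partial_{\varepsilon_i}f(y_i)$ and $\|g_i\|\to0$, then $0\in\partial f(y)$.*

(c) *If $e\in T_xM$ is a unit vector, $\mu\in\mathbb R$ and $f(R_x(\varepsilon e))-f(x)>-\mu\varepsilon$, then some $v\in\partial_\varepsilon f(x)$ satisfies $\langle v,e\rangle\ge-\mu$.*

*Proof.* (a) The function $F$ is bounded above on the compact set $\{(\eta,u):\|\eta\|\le\varepsilon,\ \|u\|\le1\}\subset T_xM\times T_xM$. For $v\neq0$, take $u=v/\|v\|$ in (2.3).

(b) Given $u\in T_yM$, choose $u_i\in T_{y_i}M$ with $u_i\to u$. By (2.3), there are $\eta_i\in T_{y_i}M$ with $\|\eta_i\|\le\varepsilon_i$ and $\langle g_i,u_i\rangle\le F(\eta_i,u_i)$. Since $\eta_i\to0_y$, upper semicontinuity gives $0\le F(0_y,u)=f^\circ(y;u)$. As $u$ is arbitrary, $0\in\partial f(y)$.

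(c) Put $\gamma(t)=R_x(te)$ and $h(t)=f(\gamma(t))+\mu t$. Since $h(\varepsilon)>h(0)$, the minimum of $h$ on $[0,\varepsilon]$ is attained at some $t<\varepsilon$, and there $h^\circ(t;1)\ge0$. By (2.1), $\gamma'(t)=b(te)\mathcal T_{te}e$, which also holds if $t=0$. Thus (C3) yields

$$0\le h^\circ(t;1)\le F(te,e)+\mu.$$

Take $v\in G(te)$ attaining the maximum in (2.2). □

### 2.2. A minimization algorithm

For a symmetric positive definite map $P$ on $T_xM$, write $\|v\|_P^2=\langle Pv,v\rangle$. We state Algorithms 4 and 7 of [8] as one loop, with the search direction normalized.

---

**Algorithm 1.** A line search minimization algorithm.

**Input:** $x_1\in M$; $c,\theta_\varepsilon,\theta_\delta\in(0,1)$; $\varepsilon_1,\delta_1>0$. Set $k=1$ and $x=x_1$.

**Step 1 (Restart).** Choose a symmetric positive definite $P$ on $T_xM$ and any $v\in\partial_{\varepsilon_k}f(x)$. Set $W=\{v\}$.

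**Step 2 (Direction).** Let $g$ minimize $\|\cdot\|_P$ over $\operatorname{conv}W$.

- If $g=0$, stop.
- If $0<\|g\|^2\le\delta_k$, set $x_{k+1}=x$, $\varepsilon_{k+1}=\theta_\varepsilon\varepsilon_k$, $\delta_{k+1}=\theta_\delta\delta_k$, increase $k$ by one, and go to Step 1.
- Otherwise set $e=-Pg/\|Pg\|$ and $\sigma=\|g\|_P^2/\|Pg\|$.

**Step 3 (Null step).** If $f(R_x(\varepsilon_ke))-f(x)>-c\sigma\varepsilon_k$, add to $W$ some $v\in\partial_{\varepsilon_k}f(x)$ with $\langle v,e\rangle\ge-c\sigma$, and go to Step 2.

**Step 4 (Serious step).** Otherwise choose $t>0$ with $f(R_x(te))-f(x)\le-c\sigma t$. Replace $x$ by $R_x(te)$ and go to Step 1.

---

Every step can be carried out. The vector in Step 3 exists by Lemma 2.2(c), and $t=\varepsilon_k$ is always admissible in Step 4. We call the part of a run with a fixed value of $k$ a *stage*.

To compare with [8], put $p=-Pg$, $c=c_1$ and $t=\alpha\|p\|$. The condition on $v$ in Step 3 is the exit test of the bisection [8, Algorithm 3]. The condition in Step 4 is the Armijo test of the line search [8, Algorithms 5 and 6]. Hence every run of [8, Algorithm 7] is a run of Algorithm 1 for as long as its subroutines return. If one of them does not return, only finitely many $x_k$ are produced. The bound $\alpha\ge\varepsilon_k/\|p\|$ invoked in the proof of [8, Theorem 2.19] reads $t\ge\varepsilon_k$.

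### 2.3. Convergence

**Theorem 2.3.** *Let $M$, $R$, $\mathcal T$ and $f$ be as above. Suppose that $N=\{x:f(x)\le f(x_1)\}$ is bounded and that the eigenvalues of all the maps $P$ lie in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$.*

(a) *Either Algorithm 1 stops after finitely many steps with $g=0$, or every accumulation point of $\{x_k\}$ is stationary.*

(b) *Only finitely many null steps can occur in succession. If $t\ge\varepsilon_k$ in every serious step, then every stage is finite. In that case, unless the algorithm stops, $\{x_k\}$ is infinite and has an accumulation point.*

*Proof.* (a) A finite sequence has no accumulation point, so suppose that $\{x_k\}$ is infinite. Stage $k$ ends with a vector $g_k\in\operatorname{conv}W\subset\partial_{\varepsilon_k}f(x_{k+1})$ satisfying $\|g_k\|^2\le\delta_k$. Since $\varepsilon_k,\delta_k\to0$, Lemma 2.2(b) applies along every convergent subsequence of $\{x_{k+1}\}$.

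(b) Fix $k$. Whenever Step 3 is reached,

$$\sigma=\frac{\langle Pg,g\rangle}{\|Pg\|}\ge\frac\lambda\Lambda\|g\|\ge\frac\lambda\Lambda\sqrt{\delta_k}=:\sigma_k>0.$$

The minimality of $g$ gives $\langle w-g,Pg\rangle\ge0$, that is, $\langle w,e\rangle\le-\sigma$, for every $w\in W$. So the vector $v$ added in a null step satisfies

$$\|v-w\|\ge\langle v-w,e\rangle\ge(1-c)\sigma_k\qquad\text{for all }w\in W.$$

During successive null steps $x$ is fixed, and $W$ lies in the bounded subset $\partial_{\varepsilon_k}f(x)$ of the finite-dimensional space $T_xM$. Such a set cannot contain infinitely many points at mutual distance at least $(1-c)\sigma_k$. This proves the first claim.

All iterates lie in $N$, which is closed and bounded, hence compact by the Hopf–Rinow theorem. Thus $f$ is bounded below on $N$. A serious step with $t\ge\varepsilon_k$ lowers $f$ by at least $c\sigma_k\varepsilon_k$. Stage $k$ therefore has finitely many serious steps, and by the first claim it is finite. If the algorithm never stops, $\{x_k\}$ is an infinite sequence in the compact set $N$. □

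## 3. Examples

We now examine the two properties that [8] takes for granted. In both examples $M=\mathbb R$, $R_x(\eta)=x+\eta$, $\mathcal T=\mathrm{id}$, $P=1$ and $c=\delta_1=\frac12$, and $f$ has bounded level sets.

**Example 3.1 (Short Wolfe steps).** Let $f$ be continuous, with slope $-\frac35$ on $(-\infty,0]$ and slope $1$ on $[\frac{11}{12},\infty)$. In between, let it interpolate linearly the values

$$f(0)=0,\qquad f(\tfrac12)=-\tfrac1{10},\qquad f(\tfrac23)=f(\tfrac34)=-1,\qquad f(\tfrac{11}{12})=0.$$

Take $\varepsilon_1=\frac34$, the curvature constant $c_2=\frac34$, and $x=-d$, where $d=4^{-s}/3$ for an integer $s\ge1$. The slopes $-\frac35$ and $-\frac{27}5$ both occur within distance $\varepsilon_1$ of $x$, so Step 1 may choose $v=-1$. Then $p=e=\sigma=1$. Since $f(x+\varepsilon_1)=-1$, a serious step follows.

The line search of [8] tries $\alpha=1,\frac12,\frac14,\dots$ until

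$$A(\alpha):=f(x+\alpha)-f(x)+\tfrac12\alpha\le0.$$

Here $A(1)>0$, and $A(\alpha)=(3\alpha-4d)/10>0$ for $\frac32d\le\alpha\le\frac12$. The next trial is $\alpha=\frac34d$. It satisfies $A(\alpha)<0$ and the curvature test $f'(x+\alpha)=-\frac35\ge-c_2$, so it is accepted.

The new iterate is $-d/4$, and the argument repeats. The first stage never ends, and its iterates converge to $0$, where $\partial f(0)=[-\frac35,-\frac15]$ does not contain zero.

Thus the step bound in Theorem 2.3(b) cannot be dropped. It can be enforced at no cost by taking $t=\varepsilon_k$ whenever the line search proposes a shorter step or fails. Safeguards of this form are used in [4, 11].

**Example 3.2 (Infinite bisection).** The following is a simple instance of the phenomenon studied in [3]. Let $U\subset\mathbb R$ be an open set of measure less than $\frac12$ containing all dyadic rationals in $[0,1]$. Put $f(x)=-x$ for $x\le0$ and

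$$f(x)=\int_0^x\big(1-2\chi_U(r)\big)\,dr\qquad\text{for }x\ge0.$$

Take $x=0$, $\varepsilon_1=1$ and $g=-1$. Since $f(1)>0$, a null step is required, and it needs a vector $v\ge-\frac12$. The bisection [8, Algorithm 3] visits only dyadic points of $[0,1]$, where $\partial f=\{-1\}$. It therefore never returns, although a suitable $v$ exists by Lemma 2.2(c).

For a general locally Lipschitz function, Step 3 must consequently be read as a call to a procedure that supplies such a vector. Theorem 2.3 holds for every such procedure.
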